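# A unique crossing theorem for quantiles of sums of independent log-concave random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear combinations with equal means and different laws cannot be stochastically ordered, and the best one can hope for is that their distribution functions cross once. We prove that, for any $n\ge2$ independent random variables with log-concave densities, the $p$-quantile of the sum exceeds the sum of the $p$-quantiles below a unique level $p_0$, and is smaller above it. No symmetry or common distribution is assumed. The theorem follows from a continuous analogue of the Moore–Shannon inequality of reliability theory, and the sharp range of $p_0$ is $[0.2846\ldots,0.7153\ldots]$. We also prove that there is a single change of sign for two dependent variables with a log-concave joint density. As a consequence, the Diaconis–Perlman unique crossing property extends from gamma variables to all log-concave densities for several classes of majorized weights, including the comparison of an arbitrary weighted average with a single observation.

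## 1. Introduction

Weighted sums $S_{\mathbf a}=\sum_{i=1}^n a_iX_i$ describe pooled risks, system lifetimes and many test statistics. Their distributions are seldom explicit, so much effort has gone into comparing them. Building on Karlin and Rinott [13] and Yu [22], Pan, Xu and Hu [18] considered independent and identically distributed (i.i.d.) nonnegative $X_i$ such that $\psi^{-1}(X_i)$ has a log-concave density. Under convexity conditions on the monotone transforms $\phi$ and $\psi$, they showed that
$$
(\phi^{-1}(a_1),\dots,\phi^{-1}(a_n))\succeq_{\mathrm m}(\phi^{-1}(b_1),\dots,\phi^{-1}(b_n))
$$
implies a stochastic order between $S_{\mathbf a}$ and $S_{\mathbf b}$.

Remark 3.4 of [18] singles out the basic case that such theorems cannot reach: a log-concave density and $\mathbf a\succeq_{\mathrm m}\mathbf b$. The means are then equal, so the distribution functions must cross. One would like to know that they cross only once. For symmetric log-concave densities this is Proschan's theorem [20]. For gamma variables it was conjectured by Diaconis and Perlman [6], who verified several cases. Yu [23] proved the conjecture for shape parameters at least $1$ and disproved it for smaller ones. These proofs rely on symmetry or on identities special to the gamma family.

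The extreme case $\mathbf a=(1,0,\dots,0)$ compares a diversified portfolio with a single risk. Let $Q_X(p)$ be the $p$-quantile, or Value-at-Risk, of $X$. For variables that need not be identically distributed, the question becomes: at which levels $p$ is
$$
Q_{X_1+\dots+X_n}(p)\le Q_{X_1}(p)+\dots+Q_{X_n}(p)\,? \tag{1.1}
$$
For symmetric log-concave laws, (1.1) holds for $p\ge1/2$; see [2, 11, 16]. For many models with infinite mean it fails at every level [4, 5]. For integrable variables that are not comonotonic, neither (1.1) nor its reverse holds at every level [5, 12]. Recent results as $p\to0$ or $p\to1$ can be found in [3, 7]. We know of no earlier result on the number of changes of direction for general asymmetric log-concave laws.

Our main result settles this question for independent variables with log-concave densities. Put
$$
h(p)=\mathsf P\Bigl(\sum_{i=1}^nX_i\le\sum_{i=1}^nQ_{X_i}(p)\Bigr). \tag{1.2}
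$$
We prove that
$$
p(1-p)\,h'(p)\ge h(p)\,(1-h(p)),\qquad 0<p<1, \tag{1.3}
$$
and that, for $n\ge2$, equality holds in (1.1) at exactly one level. Moore and Shannon [17] and Birnbaum, Esary and Saunders [1] obtained (1.3) for reliability functions of coherent systems of binary components. Their results do not apply here, because the event in (1.2) is not determined by the indicators of $\{X_i\le Q_{X_i}(p)\}$.

Section 3 treats two dependent variables with a log-concave joint density. That result is needed even for the independent case, which is proved in Section 4. Section 5 returns to majorization and proves unique crossing for further classes of weights. Two problems remain open: unique crossing for *every* pair $\mathbf a\succeq_{\mathrm m}\mathbf b$ with i.i.d. log-concave variables, and the sign pattern of (1.1) for three or more dependent log-concave variables.

## 2. Preliminaries

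Throughout, "increasing" and "decreasing" are meant in the weak sense. We write $F_X$ and $f_X$ for the distribution function and the density of $X$, and $x_+=\max(x,0)$.

**Definition 2.1.** For random variables $U$ and $V$, we write

- $V\le_{\mathrm{st}}U$ if $F_V\ge F_U$;
- $V\le_{\mathrm{uc}}U$ (unique crossing) if, for some $t_0$, $F_V\le F_U$ on $(-\infty,t_0]$ and $F_V\ge F_U$ on $[t_0,\infty)$, each inequality being strict somewhere.

**Definition 2.2.** A vector $\mathbf a\in\mathbb R^n$ majorizes $\mathbf b$, written $\mathbf a\succeq_{\mathrm m}\mathbf b$, if $\mathbf b$ is a convex combination of permutations of $\mathbf a$.

Equivalently, $\mathbf b$ is reached from $\mathbf a$ by finitely many *transfers*. A transfer replaces a vector by a convex combination of itself and the vector obtained by interchanging two of its components; see [14].

A function $g\ge0$ is log-concave if $g((1-\lambda)\mathbf x+\lambda\mathbf y)\ge g(\mathbf x)^{1-\lambda}g(\mathbf y)^\lambda$ for all $\mathbf x,\mathbf y$ and $0<\lambda<1$. We call a random variable or vector *log-concave* if it has a log-concave Lebesgue density. Two classical results will be used.

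**Lemma 2.3** (Prékopa [19]). *If $g$ is log-concave on $\mathbb R^m\times\mathbb R^k$ and $\int g(\mathbf x,\mathbf z)\,\mathrm d\mathbf z$ is finite for every $\mathbf x$, then this integral is log-concave in $\mathbf x$.*

In particular, surjective linear images and independent sums of log-concave vectors are log-concave. A log-concave variable $X$ has the following standard properties.

- It has a bounded density and moments of all orders.
- Both $F_X$ and $1-F_X$ are log-concave.
- The density is continuous and positive on the open interval $\{0<F_X<1\}$. Hence $Q_X$ is continuously differentiable on $(0,1)$, with $Q_X'=1/f_X(Q_X)$.

**Lemma 2.4** (Sard [21]). *If $H$ is a real $C^\infty$ function on an open subset of a Euclidean space, then $\{H(\mathbf x):\nabla H(\mathbf x)=\mathbf 0\}$ has Lebesgue measure zero.*

## 3. Two dependent random variables

A sum of two log-concave functions need not be log-concave. The next lemma shows that minimizing over one free parameter can restore the property. The device of splitting two quantities in the same ratio comes from the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [9]. Hadwiger's concavity theorem for moments of inertia [8] suggested its use here.

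**Lemma 3.1.** *Let $A,B:\mathbb R^2\to[0,\infty)$ be log-concave, and continuous in the second argument. Suppose that, for each $t$, $A(t,y)\to0$ as $y\to+\infty$ and $B(t,y)\to0$ as $y\to-\infty$. Then*
$$
J(t)=\inf_{y\in\mathbb R}\{A(t,y)+B(t,y)\}
$$
*is log-concave.*

**Proof.** Let $t=(1-\lambda)t_0+\lambda t_1$ with $0<\lambda<1$. We may assume that $J(t_0),J(t_1)>0$. Fix $y$, and for $s\in\mathbb R$ put
$$
y_0=y+\lambda s,\qquad y_1=y-(1-\lambda)s,
$$
so that $y=(1-\lambda)y_0+\lambda y_1$. Let $\Sigma_i=A(t_i,y_i)+B(t_i,y_i)\ge J(t_i)$ and $r_i=A(t_i,y_i)/\Sigma_i$.

The difference $r_0-r_1$ is continuous in $s$. It tends to $1$ as $s\to-\infty$ and to $-1$ as $s\to+\infty$. Choose $s$ such that $r_0=r_1=r$. By log-concavity,
$$
A(t,y)\ge r\,\Sigma_0^{1-\lambda}\Sigma_1^{\lambda},\qquad
B(t,y)\ge(1-r)\,\Sigma_0^{1-\lambda}\Sigma_1^{\lambda}.
$$
Adding these and taking the infimum over $y$ gives $J(t)\ge J(t_0)^{1-\lambda}J(t_1)^\lambda$. ∎

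**Theorem 3.2.** *Let $(X,Y)$ be log-concave, and let $S=X+Y$. There are $0<p_1\le p_2<1$ such that*
$$
Q_S(p)-Q_X(p)-Q_Y(p)\quad
\begin{cases}
>0,&0<p<p_1,\\
=0,&p_1\le p\le p_2,\\
<0,&p_2<p<1.
\end{cases} \tag{3.1}
$$
*Moreover, for $p\in[p_1,p_2]$,*
$$
\frac1{f_S(Q_S(p))}\le\frac1{f_X(Q_X(p))}+\frac1{f_Y(Q_Y(p))}. \tag{3.2}
$$

**Proof.** Define
$$
A(t,y)=\mathsf E\bigl[\min(X-y,\;t-y-Y)\bigr]_+,\qquad
B(t,y)=\mathsf E\bigl[\min(y-X,\;Y-t+y)\bigr]_+ .
$$
The positive part of a concave function is log-concave. Hence $A$ and $B$ are log-concave by Lemma 2.3. They are continuous, with $A\le\mathsf E(X-y)_+$ and $B\le\mathsf E(y-X)_+$. By Lemma 3.1, $J=\inf_y(A+B)$ is log-concave.

The identity
$$
[\min(u,-v)]_++[\min(-u,v)]_+=u_++v_+-(u+v)_+
$$
gives
$$
A(t,y)+B(t,y)=\mathsf E(X-y)_++\mathsf E(Y-t+y)_+-\mathsf E(S-t)_+ .
$$
This is convex in $y$, with derivative $F_X(y)-F_Y(t-y)$. Put $T=Q_X+Q_Y$. For $t=T(p)$ the minimum is attained at $y=Q_X(p)$, as in the bound of Meilijson and Nádas [15]. Thus
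$$
J(T(p))=\mathsf E(X-Q_X(p))_++\mathsf E(Y-Q_Y(p))_+-\mathsf E(S-T(p))_+ . \tag{3.3}
$$

We claim that $J(T(p))>0$. Otherwise $(X-Q_X(p))(Y-Q_Y(p))\ge0$ almost surely. The interior of the support of $(X,Y)$ is open and connected, so it would lie in a single open quadrant with vertex $(Q_X(p),Q_Y(p))$. This is impossible for $0<p<1$.

Write $h(p)=F_S(T(p))$. Since $T'>0$, differentiation of (3.3) yields
$$
J'(T(p))=p-h(p), \tag{3.4}
$$
which has the same sign as $Q_S(p)-T(p)$. As $J'/J$ is decreasing, this sign is a decreasing function of $p$.

By (3.3), $J(T(p))\to0$ as $p\to1$. So $J$ is not constant on the range of $T$, and $Q_S-T$ does not vanish identically. Since
$$
\int_0^1(Q_S-T)\,\mathrm dp=\mathsf ES-\mathsf EX-\mathsf EY=0,
$$
the continuous function $Q_S-T$ takes both signs. This proves (3.1).

Finally, let $p\in[p_1,p_2]$. Then $T(p)=Q_S(p)$, so $h$ is differentiable at $p$, and $J$ has a maximum at $T(p)$. Differentiating (3.4) gives $1-h'(p)\le0$. Since $h'(p)=f_S(Q_S(p))\,T'(p)$, this is (3.2). ∎

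**Remark 3.3.** The interval $[p_1,p_2]$ need not be a point. Let $X=W+Z$ and $Y=W-Z$, where $W$ and $Z$ are independent and uniform on $[-2,2]$ and $[-1,1]$, respectively. Then $[p_1,p_2]=[1/4,3/4]$.

**Corollary 3.4.** *Let $(X_1,\dots,X_n)$ be log-concave, and let $C\subseteq\mathbb R_+^n$ be convex. If $\mathbf c\mapsto Q_{S_{\mathbf c}}(p)$ is convex on $C$ at one level $p$, then it is convex on $C$ at every higher level.*

**Proof.** For linearly independent $\mathbf c',\mathbf c''\in C$ and $0<\theta<1$, apply (3.1) to $(\theta S_{\mathbf c'},(1-\theta)S_{\mathbf c''})$. For linearly dependent $\mathbf c',\mathbf c''$, the convexity inequality is an equality at all levels. ∎

For a symmetric vector the median of $S_{\mathbf c}$ is linear in $\mathbf c$. The corollary then gives convexity for $p\ge1/2$, which is known from the work of Meyer and Reisner [16] and Bobkov [2].

## 4. Independent random variables

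The proof of the main theorem rests on two lemmas. For a log-concave variable $Z$ with $0<F_Z(0)<1$, put
$$
w(Z)=\frac{F_Z(0)(1-F_Z(0))}{f_Z(0)}.
$$
Then $w(cZ)=c\,w(Z)$ for $c>0$. Inequality (1.3) says that $w$ is subadditive over independent variables centered at their $p$-quantiles.

The first lemma adapts the covariance argument used for binary systems in [1].

**Lemma 4.1.** *Let $X$ and $Y$ be independent and log-concave, with $\alpha=F_X(0)$ and $\beta=F_Y(0)$ in $(0,1)$. Put $\gamma=F_{X+Y}(0)$. Then*
$$
f_{X+Y}(0)\,[w(X)+w(Y)]\ge\gamma(1-\gamma)+(\gamma-\alpha)(\gamma-\beta). \tag{4.1}
$$
*If equality holds, then $f_X$ has a strict local maximum at $0$.*

**Proof.** The ratio $f_X/F_X$ is decreasing and $f_X/(1-F_X)$ is increasing. Therefore
$$
w(X)f_X(x)\ge\operatorname{Cov}\bigl(1_{\{X\le0\}},1_{\{X\le x\}}\bigr)=
\begin{cases}
(1-\alpha)F_X(x),&x\le0,\\
\alpha(1-F_X(x)),&x\ge0.
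\end{cases} \tag{4.2}
$$
Let $E=\{X+Y\le0\}$. Substitute $x=-Y$ in (4.2) and take expectations. Do the same with $X$ and $Y$ interchanged. This gives
$$
\begin{aligned}
w(X)f_{X+Y}(0)&\ge\mathsf P(X\le0,\,E)-\alpha\gamma,\\
w(Y)f_{X+Y}(0)&\ge\mathsf P(Y\le0,\,E)-\beta\gamma.
\end{aligned}
$$
The event $E$ contains the intersection of $\{X\le0\}$ and $\{Y\le0\}$, and is contained in their union. Hence the right-hand sides add up to
$$
\gamma+\alpha\beta-(\alpha+\beta)\gamma=\gamma(1-\gamma)+(\gamma-\alpha)(\gamma-\beta).
$$

Suppose that equality holds in (4.1). Near $0$, $f_Y$ is positive and $f_X$ is continuous, so (4.2) is an equality for all $x$ near $0$. Thus $f_X$ is strictly increasing just to the left of $0$ and strictly decreasing just to the right. ∎

Lemma 4.1 proves (1.3) for $n=2$. It cannot simply be iterated, because its last term is negative when $\gamma$ lies strictly between $\alpha$ and $\beta$. The next proof shows that this case produces three collinear weight vectors whose sums share a quantile. Theorem 3.2 then applies.

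Let $\Delta_n=\{\mathbf c\in\mathbb R_+^n:\sum_ic_i=1\}$, with vertices $\mathbf e_1,\dots,\mathbf e_n$. Interiors and gradients are taken relative to its affine hull.

**Lemma 4.2.** *Let $Z_i=Y_i+\sigma_iG_i$, $i=1,\dots,n$, where the $Y_i$ are log-concave, the $G_i$ are standard normal, all these variables are independent, and $\sigma_i>0$. Suppose that $F_{Z_i}(0)=p$ and $w(Z_i)=1$ for each $i$. Then*
$$
w\Bigl(\sum_{i=1}^nc_iZ_i\Bigr)\le1\qquad\text{for all }\mathbf c\in\Delta_n .
$$

**Proof.** Write $Z_{\mathbf c}=\sum_ic_iZ_i$, $H(\mathbf c)=F_{Z_{\mathbf c}}(0)$ and $\varphi(\mathbf c)=f_{Z_{\mathbf c}}(0)$. Let $\Phi$ be the standard normal distribution function and $s(\mathbf c)=(\sum_ic_i^2\sigma_i^2)^{1/2}$. Then
$$
H(\mathbf c)=\mathsf E\,\Phi\Bigl(-\frac{\sum_ic_iY_i}{s(\mathbf c)}\Bigr),\qquad
\varphi(\mathbf c)=\frac1{s(\mathbf c)}\,\mathsf E\,\Phi'\Bigl(-\frac{\sum_ic_iY_i}{s(\mathbf c)}\Bigr).
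$$
The derivatives of $\Phi$ are bounded and the $Y_i$ have all moments. Hence $H$ and $\varphi$ are $C^\infty$ in a neighborhood of $\Delta_n$. We must show that the relatively open set
$$
\mathcal B=\{\mathbf c\in\Delta_n:\varphi(\mathbf c)<H(\mathbf c)(1-H(\mathbf c))\}
$$
is empty.

We use induction on $n$. The case $n=1$ is the hypothesis. For $n\ge2$, the induction hypothesis shows that $\mathcal B$ lies in the interior of $\Delta_n$. Suppose that $\mathcal B\ne\emptyset$.

*Step 1.* Let $\mathbf c\in\mathcal B$. For each $i$, write
$$
\mathbf c=c_i\mathbf e_i+(1-c_i)\mathbf c^{(i)},
$$
where $\mathbf c^{(i)}$ lies on the face opposite to $\mathbf e_i$. By the induction hypothesis,
$$
w(c_iZ_i)+w\bigl((1-c_i)Z_{\mathbf c^{(i)}}\bigr)\le1 .
$$
Lemma 4.1 therefore gives
$$
\varphi(\mathbf c)\ge H(\mathbf c)(1-H(\mathbf c))+\bigl(H(\mathbf c)-p\bigr)\bigl(H(\mathbf c)-H(\mathbf c^{(i)})\bigr).
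$$
Since $\mathbf c\in\mathcal B$, it follows that
$$
H(\mathbf c)\text{ lies strictly between }H(\mathbf e_i)=p\text{ and }H(\mathbf c^{(i)}),\quad\text{for every }i. \tag{4.3}
$$

*Step 2.* Fix $\gamma\in H(\mathcal B)$, and consider the compact set $L=\{\mathbf c\in\Delta_n:H(\mathbf c)=\gamma\}$. Among the minimizers of $\varphi$ on $L$, let $\mathbf c$ be one with the largest Euclidean norm. Then $\mathbf c\in\mathcal B$. We claim that $\mathbf c$ does not lie strictly between two points of $L$.

Suppose instead that $\mathbf c=\theta\mathbf c'+(1-\theta)\mathbf c''$, with $0<\theta<1$ and distinct $\mathbf c',\mathbf c''\in L$. Distinct points of $\Delta_n$ are linearly independent, so $(\theta Z_{\mathbf c'},(1-\theta)Z_{\mathbf c''})$ is log-concave. Both of its components, and their sum $Z_{\mathbf c}$, have $\gamma$-quantile $0$. By (3.2),
$$
\frac1{\varphi(\mathbf c)}\le\frac\theta{\varphi(\mathbf c')}+\frac{1-\theta}{\varphi(\mathbf c'')}.
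$$
Hence $\mathbf c'$ and $\mathbf c''$ also minimize $\varphi$ on $L$. One of them has a larger norm than $\mathbf c$, a contradiction.

*Step 3.* We show that $\nabla H(\mathbf c)=\mathbf 0$ at the point chosen in Step 2. Let $d_i$ be the derivative of $H$ at $\mathbf c$ along $\mathbf e_i-\mathbf c$. These vectors span the tangent space of $\Delta_n$, and $\sum_ic_id_i=0$ with all $c_i>0$. If the gradient is not zero, the $d_i$ therefore take both signs.

In that case, let $\varepsilon\in\{-1,1\}$ be the sign of $\gamma-p$, and choose $i$ with $\varepsilon d_i>0$. Consider $\varepsilon(H-\gamma)$ along the segment from $\mathbf c^{(i)}$ through $\mathbf c$ to $\mathbf e_i$. It is negative just before $\mathbf c$ and positive just after $\mathbf c$. By (4.3), it is positive at $\mathbf c^{(i)}$ and negative at $\mathbf e_i$. So it has a further zero on each side of $\mathbf c$, which contradicts Step 2.

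*Step 4.* By Step 3, every $\gamma\in H(\mathcal B)$ is a critical value of $H$ on the interior of $\Delta_n$. By Lemma 2.4, $H(\mathcal B)$ has measure zero. The continuous function $H$ is therefore constant on every ball contained in $\mathcal B$. But then the point $\mathbf c$ of Step 2 is the midpoint of a short segment contained in $L$. This again contradicts Step 2, so $\mathcal B$ is empty. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $X_1,\dots,X_n$, $n\ge2$, be independent and log-concave. Let $S=\sum_iX_i$, and define $h$ by (1.2).*

(i) *Inequality (1.3) holds. Equivalently, the odds ratio*
$$
\rho(p)=\frac{h(p)}{1-h(p)}\Big/\frac p{1-p}
$$
*is increasing on $(0,1)$.*

(ii) *There is exactly one $p_0\in(0,1)$ with $Q_S(p_0)=\sum_iQ_{X_i}(p_0)$. Moreover,*
$$
Q_S(p)>\sum_{i=1}^nQ_{X_i}(p)\quad\text{for }p<p_0,\qquad
Q_S(p)<\sum_{i=1}^nQ_{X_i}(p)\quad\text{for }p>p_0 .
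$$

**Proof.** Put $T=\sum_iQ_{X_i}$ and $w_i=w(X_i-Q_{X_i}(p))$. Since $p^n\le h(p)\le1-(1-p)^n$, the function $h$ is continuously differentiable, and
$$
p(1-p)h'(p)=f_S(T(p))\sum_{i=1}^nw_i .
$$
Thus (1.3) is equivalent to
$$
w(S-T(p))\le\sum_{i=1}^nw_i , \tag{4.4}
$$
and also to $(\log\rho)'(p)\ge0$.

(i) First replace each $X_i$ by $X_i+\sigma G_i$, where $\sigma>0$ and the $G_i$ are standard normal variables, independent of each other and of the $X_i$. For the new variables, (4.4) follows from Lemma 4.2 with $Z_i=(X_i-Q_{X_i}(p))/w_i$ and $c_i=w_i/\sum_jw_j$. So their odds ratio $\rho_\sigma$ is increasing.

As $\sigma\to0$, the quantiles converge pointwise and the distribution function of the sum converges uniformly. Hence $\rho_\sigma\to\rho$ pointwise, and $\rho$ is increasing.

(ii) The sign of $Q_S(p)-T(p)$ is that of $1-\rho(p)$. The function $Q_S-T$ is continuous and has integral zero, so it vanishes at some $p_0$. By (i), it remains to exclude that $h(p)=p$ on an open interval.

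Suppose this happens, and take any $p$ in that interval. Put
$$
X=X_1-Q_{X_1}(p),\qquad Y=\sum_{i=2}^n\bigl(X_i-Q_{X_i}(p)\bigr).
$$
By (4.4) for $n-1$ variables, which is trivial if $n=2$, we have $w(Y)\le\sum_{i\ge2}w_i$. Now use $h'(p)=1$ and Lemma 4.1 with $\alpha=\gamma=p$:
$$
p(1-p)=f_{X+Y}(0)\sum_{i=1}^nw_i\ge f_{X+Y}(0)\,[w(X)+w(Y)]\ge p(1-p).
$$
So equality holds in (4.1), and $f_{X_1}$ has a strict local maximum at $Q_{X_1}(p)$. This holds for every $p$ in the interval, whereas a log-concave density has at most one strict local maximum. ∎

The threshold can be located independently of $n$ and of the distributions. Let $\ell=1.2564\ldots$ be the positive root of $\mathrm e^\ell=1+2\ell$, and put $p_*=\mathrm e^{-\ell}=0.2846\ldots$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, $p_*\le p_0\le1-p_*$. Both bounds are attained for $n=2$.*

**Proof.** We first show that, for independent log-concave $X$ and $Y$,
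$$
Q_{X+Y}(p_*)\ge Q_X(p_*)+Q_Y(p_*). \tag{4.5}
$$
We may assume that $Q_X(p_*)=Q_Y(p_*)=0$. Let $E_1,E_2$ be independent standard exponential variables. Log-concavity gives $F_X(x)\le p_*\mathrm e^{x/u}$ with $u=p_*/f_X(0)$, so $X\ge_{\mathrm{st}}u(\ell-E_1)$. Likewise, $Y\ge_{\mathrm{st}}v(\ell-E_2)$ for some $v>0$.

With $r=u/v$, it suffices to show that $\mathsf P(rE_1+E_2\ge(r+1)\ell)\le p_*$. By symmetry and continuity we may take $r>1$. The probability then equals $p_*(r\mathrm e^{-\ell/r}-\mathrm e^{-\ell r})/(r-1)$, so the required inequality is
$$
k(r):=\log\frac{r(1-\mathrm e^{-\ell/r})}{1-\mathrm e^{-\ell r}}\ge0 .
$$
Let $R(x)=(\mathrm e^x-1-x)/x=\sum_{j\ge1}x^j/(j+1)!$. Then $k(1)=0$ and
$$
rk'(r)=1-\frac1{1+R(\ell/r)}-\frac1{1+R(\ell r)}.
$$
By the Cauchy–Schwarz inequality, $R(\ell/r)R(\ell r)\ge R(\ell)^2=1$. Hence $k'\ge0$, and (4.5) follows.

Iterating (4.5) gives $Q_S(p_*)\ge\sum_iQ_{X_i}(p_*)$, so $p_0\ge p_*$. Replacing each $X_i$ by $-X_i$ gives $p_0\le1-p_*$.

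For the pair $(E_1,E_2)$ we have $Q_{E_i}(1-p_*)=\ell$ and $\mathsf P(E_1+E_2>2\ell)=(1+2\ell)\mathrm e^{-2\ell}=p_*$. Thus $p_0=1-p_*$. For $(-E_1,-E_2)$ we get $p_0=p_*$. ∎

Applying both theorems to the nonzero terms $b_iX_i$ gives the comparison of an arbitrary weighted average with one observation.

**Corollary 4.5.** *Let $X_1,\dots,X_n$ be i.i.d. and log-concave, with distribution function $F$. Let $\mathbf b\in\Delta_n$ have at least two positive components. Then*
$$
\frac{F_{S_{\mathbf b}}(t)}{1-F_{S_{\mathbf b}}(t)}\Big/\frac{F(t)}{1-F(t)} \tag{4.6}
$$
*is increasing on $\{0<F<1\}$. It equals $1$ at exactly one point $t_0$, and $p_*\le F(t_0)\le1-p_*$. In particular, $S_{\mathbf b}\le_{\mathrm{uc}}X_1$.*

**Remark 4.6.** For $n=2$, the ratio (4.6) is also increasing when the $X_i$ are i.i.d. and positive with $\log X_i$ log-concave. This is the case $\psi(x)=\mathrm e^x$ of [18, 22], and it includes lognormal and Pareto variables.

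To see this, put $U=b_1X_1$, $V=b_2X_2$, $p=F(t)$ and $w=p(1-p)/(tf_{X_1}(t))$. Inequality (4.2) for $\log(X_1/t)$ reads
$$
w\,u f_U(u)\ge\operatorname{Cov}\bigl(1_{\{U\le b_1t\}},1_{\{U\le u\}}\bigr),
$$
and similarly for $V$. Moreover,
$$
tf_{U+V}(t)=\mathsf E[(t-V)f_U(t-V)]+\mathsf E[(t-U)f_V(t-U)].
$$
With $\gamma=F_{U+V}(t)$, the computation in Lemma 4.1 gives $w\,tf_{U+V}(t)\ge\gamma(1-\gamma)+(\gamma-p)^2$. Hence the logarithmic derivative of (4.6) is nonnegative. In this class the ratio need not reach $1$.

## 5. Permutation invariant random variables

We return to the comparison of $S_{\mathbf a}$ and $S_{\mathbf b}$ for $\mathbf a\succeq_{\mathrm m}\mathbf b$. The method of Section 3 covers several configurations without assuming independence. We need one more consequence of Lemma 3.1.

**Lemma 5.1.** *If $(U,V)$ is log-concave and $\mathsf E[U\mid V]=V$, then $V\le_{\mathrm{uc}}U$.*

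**Proof.** By Lemma 2.3, the functions
$$
A(t,y)=\mathsf E\bigl[(t-U)_+1_{\{V>y\}}\bigr],\qquad
B(t,y)=\mathsf E\bigl[(U-t)_+1_{\{V\le y\}}\bigr]
$$
satisfy the hypotheses of Lemma 3.1. Since $\mathsf E[U\mid V]=V$,
$$
A(t,y)+B(t,y)=\mathsf E(U-t)_+-\mathsf E\bigl[(V-t)1_{\{V>y\}}\bigr].
$$
This is smallest at $y=t$. Hence $J(t)=\mathsf E(U-t)_+-\mathsf E(V-t)_+$ is log-concave.

The function $J$ tends to $0$ at $\pm\infty$. It does not vanish identically, because $\operatorname{Var}U-\operatorname{Var}V=\mathsf E(U-V)^2>0$. Therefore $J'=F_U-F_V$ changes sign exactly once, from $+$ to $-$. ∎

**Theorem 5.2.** *Let $\mathbf X=(X_1,\dots,X_n)$ be log-concave and permutation invariant. Let $\mathbf a,\mathbf b\in\mathbb R_+^n$ satisfy $\mathbf a\succeq_{\mathrm m}\mathbf b$, where $\mathbf b$ is not a permutation of $\mathbf a$. Then $S_{\mathbf b}\le_{\mathrm{uc}}S_{\mathbf a}$ in each of the following cases. Here $0<\theta<1$, and primes denote arbitrary permutations of a vector.*

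(i) $\mathbf b=\theta\mathbf a'+(1-\theta)\mathbf a''$.

(ii) $\mathbf b=\theta\mathbf a'+(1-\theta)\mathbf b'$.

(iii) *All components of $\mathbf b$ are equal.*

(iv) *$\mathbf X$ is the diagonal of a log-concave random symmetric matrix $M$ such that $OMO^{\mathsf T}$ has the same law as $M$ for every orthogonal $O$. No further condition on the weights is needed in this case.*

**Proof.** In case (i), the vectors $\mathbf a'$ and $\mathbf a''$ are distinct and have the same positive sum, so they are linearly independent. Apply Theorem 3.2 to $(\theta S_{\mathbf a'},(1-\theta)S_{\mathbf a''})$. By permutation invariance, the left side of (3.1) is $Q_{S_{\mathbf b}}-Q_{S_{\mathbf a}}$.

In case (ii), apply Theorem 3.2 in the same way to $(\theta S_{\mathbf a'},(1-\theta)S_{\mathbf b'})$. The left side of (3.1) is now $\theta(Q_{S_{\mathbf b}}-Q_{S_{\mathbf a}})$. In both cases the assertion follows with $t_0=Q_{S_{\mathbf a}}(p_1)$.

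In case (iii), permutation invariance gives $\mathsf E[S_{\mathbf a}\mid S_{\mathbf b}]=S_{\mathbf b}$. Since $\mathbf a$ and $\mathbf b$ are linearly independent, Lemma 5.1 applies.

In case (iv), we use Horn's theorem [10]: if $\mathbf a\succeq_{\mathrm m}\mathbf b$, there is a real symmetric matrix $C$ with eigenvalues $\mathbf a$ and diagonal $\mathbf b$. By orthogonal invariance, $U=\operatorname{tr}(CM)$ has the law of $S_{\mathbf a}$. Conjugation by diagonal sign matrices shows that $\mathsf E[M_{ij}\mid\mathbf X]=0$ for $i\ne j$. Hence $\mathsf E[U\mid S_{\mathbf b}]=S_{\mathbf b}$. The matrix $C$ is not diagonal, so $(U,S_{\mathbf b})$ is a surjective linear image of $M$. Lemma 5.1 applies again. ∎

Case (i) contains all transfers, and thus all pairs when $n=2$. Diaconis and Perlman [6] treated transfers and case (iii) for gamma variables. Case (ii) contains the comparison of one observation with geometric weights $b_k\propto(1-\theta)^k$, by taking $\mathbf b'$ to be a cyclic shift of $\mathbf b$.

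The next corollary concerns all majorized pairs at once.

**Corollary 5.3.** *Let $\mathbf X$ be log-concave and permutation invariant. Suppose that, at some level $p$,*
$$
\mathbf a\succeq_{\mathrm m}\mathbf b\quad\Longrightarrow\quad Q_{S_{\mathbf a}}(p)\ge Q_{S_{\mathbf b}}(p)\qquad\text{for all }\mathbf a,\mathbf b\in\mathbb R_+^n .
$$
*Then the same implication holds at every higher level.*

**Proof.** For a single transfer, this follows from (3.1) as in case (i) above. The general case follows by composing transfers. ∎

For a vector that is symmetric about the origin, the hypothesis holds trivially at $p=1/2$. This recovers Proschan's theorem [20].

We close with the family used as an illustration in [18].

**Example 5.4.** The generalized gamma density is proportional to $x^{\alpha r-1}\exp(-\lambda x^r)$ on $(0,\infty)$, where $\alpha,r,\lambda>0$. It is log-concave when $r\ge1$ and $\alpha r\ge1$. This range includes the gamma and Weibull distributions with shape parameter at least $1$.

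Let $X_1,\dots,X_n$, $n\ge2$, be independent with such densities. All three parameters may vary with $i$, and no likelihood ratio ordering is required. For any positive weights $a_i$, Theorems 4.3 and 4.4 give a level $p_0\in[p_*,1-p_*]$ such that
$$
Q_{S_{\mathbf a}}(p)\le\sum_{i=1}^na_iQ_{X_i}(p)\quad\Longleftrightarrow\quad p\ge p_0 .
$$
For all positive parameter values, $\log X_i$ is log-concave. So Remark 4.6 applies to any i.i.d. pair from the whole family.
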